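# Convergence and Chaos of Distributed Power Control with RF Energy Harvesting: A Square-Root Law for Symmetrizable Interference Channels

Claude

*Autonomous unpublished manuscript*

**Abstract**—This paper asks whether selfish source-destination pairs reach a Nash equilibrium (NE) in the power control game with power splitting receivers when the signal-to-interference-plus-noise ratio (SINR) targets are below 0 dB. Let $\rho<1$ be the spectral radius that governs feasibility, and let $\gamma$ be the smallest target. For symmetrizable networks, whose cross gains are symmetric up to source and destination factors, we prove that round-robin best responses converge from every starting point whenever $\rho\le\sqrt\gamma$. This holds although the game may have several equilibria and no potential. Under the same conditions, simultaneous best responses approach a cycle of length at most two. The square root is sharp: in every connected network with a common target and $\sqrt\gamma<\rho<1$, the simultaneous dynamics has chaotic trajectories for an open set of energy harvesting (EH) thresholds. Damping the transmit powers does not restore convergence in general. Smoothing the power splitting ratios, with a factor of at most $\gamma(1-\rho)$, restores it in every feasible symmetrizable network. For $\gamma\le0.1$ and $\rho\ge0.8$, this factor is optimal up to a constant.

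**Index Terms**—Simultaneous wireless information and power transfer, interference channel, distributed power control, best-response dynamics, chaos.

## I. Introduction

In an interference channel (IFC) with simultaneous wireless information and power transfer (SWIPT), interference hinders decoding but supplies energy. A selfish pair therefore lowers its power as weak interference grows, and raises it once the interference is strong. Chen, Ma, Lin, Li and Vucetic [1] formulated the resulting game and found its best response in closed form. They also stated that the best-response dynamics converges to a unique NE under the classical feasibility condition $\rho<1$. However, their Appendix B bounds $|\gamma_n-1+Z_n(\gamma_n+1)|$ by $2\gamma_n$ for $|Z_n|<1$, which requires $\gamma_n\ge1$. For a common target $\gamma<1$, as in spread-spectrum or low-rate links, the corrected contraction argument covers only $\rho<\gamma$. It does not say what the pairs do in the rest of the feasible range.

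The standard tools do not answer this question either. Classical power control [2], [3] needs increasing responses. Potential arguments for aggregative and network games [4]–[6], and the period-two theorems for symmetric neural networks [7], [8], allow multiple equilibria but need monotone responses. Non-monotone responses are covered in [9], under conditions that force a unique NE. More recently, [10] obtained convergence to approximate equilibria, and [11] treated sign-changing effects in continuous time through bounds on their magnitudes. We are not aware of earlier work that determines the convergence range of the SWIPT game below 0 dB.

The *contributions* of this paper are the following. **(1)** For symmetrizable gains, we extend the guaranteed range of round-robin best responses from $\rho<\gamma$ to $\rho\le\sqrt\gamma$, and prove a period-two theorem for simultaneous updates in the same range. **(2)** For a common target, we show that chaos occurs beyond $\sqrt\gamma$ in every connected feasible network, for suitable EH thresholds. **(3)** We show that both the symmetry and the fairness of the update order are needed. **(4)** We give a distributed rule that converges in all feasible symmetrizable networks by slowing down the power splitters, and show that slowing down the transmitters does not achieve this.

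## II. System Model and Game Dynamics

### A. System Model

We use the game of [1]. There are $N$ pairs, and $G_{mn}\ge0$ is the power gain from source $m$ to destination $n$, with $G_{nn}>0$. Destination $n$ has antenna noise power $\delta_n^2\ge0$, baseband noise power $\sigma_n^2>0$, SINR target $\gamma_n>0$ and EH threshold $\mathcal E_n\ge0$. Put $Y_n=\mathcal E_n/\eta$, where $\eta$ is the conversion efficiency, and $X_n=\sum_{m\ne n}p_mG_{mn}+\delta_n^2$. Pair $n$ chooses its power $p_n$ and splitting ratio $\alpha_n\in[0,1)$ to minimize $p_n$ subject to

$$
\frac{(1-\alpha_n)p_nG_{nn}}{(1-\alpha_n)X_n+\sigma_n^2}\ge\gamma_n,\qquad \alpha_n(p_nG_{nn}+X_n)\ge Y_n. \tag{1}
$$

Let $\Omega_{nm}=\gamma_nG_{mn}/G_{nn}$ for $m\neq n$ and $\Omega_{nn}=0$. Throughout, $\rho$ is the spectral radius of $\Omega$ and $\gamma=\min_n\gamma_n$. The constraints are jointly feasible if and only if (iff) $\rho<1$ [1], which we always assume.

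We write the best response of [1, Proposition 1] in terms of the normalized interference $x=(\Omega p)_n$. Define

$$
\ell_n^+(x)=x+u_n,\qquad \ell_n^-(x)=y_n-\frac{x}{\gamma_n},\qquad \kappa_n=\frac{\gamma_n\sigma_n^2Y_n}{G_{nn}^2},
$$

where $u_n=\gamma_n(\delta_n^2+\sigma_n^2)/G_{nn}$ and $y_n=(Y_n-\delta_n^2)/G_{nn}$. Both constraints in (1) are tight at the optimum. Eliminating $\alpha_n$ gives $(p_n-\ell_n^+)(p_n-\ell_n^-)=\kappa_n$, and the best response is the larger root,

$$
\beta_n(x)=\tfrac12\Big[\ell_n^++\ell_n^-+\sqrt{(\ell_n^+-\ell_n^-)^2+4\kappa_n}\Big]. \tag{2}
$$

If $\mathcal E_n=0$, then $\alpha_n=0$ and we take $\beta_n=\ell_n^+$ on all of $\mathbb R$. Like the closed form in [1], (2) counts the antenna noise as harvestable. Excluding it changes $y_n$ to $Y_n/G_{nn}$ and affects none of our arguments.

Each $\beta_n$ is real analytic on $\mathbb R$, and

$$
-1/\gamma_n<\beta_n'(x)\le1. \tag{3}
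$$

The optimal ratio $\alpha_n^\star(x)$ satisfies

$$
\beta_n(x)=x+\frac{\gamma_n}{G_{nn}}\Big(\delta_n^2+\frac{\sigma_n^2}{1-\alpha_n^\star(x)}\Big). \tag{4}
$$

A NE is a solution $p\ge0$ of $p=\beta(\Omega p)$, with $\beta$ applied componentwise.

We call the network *symmetrizable* if $G_{mn}=g_mg_n'S_{mn}$ for $m\ne n$, with $g_m,g_n'>0$ and $S$ symmetric. This is the rescaling condition of [5], [6]. It covers symmetric cross gains, co-located sources, co-located destinations, and all two-pair networks with positive cross gains. It generally fails for three or more pairs with independent fading. The network is *connected* if $\Omega$ is irreducible. It is *bipartite* if the pairs form two groups with no interference inside a group.

### B. Game Dynamics

All trajectories start from an arbitrary $p^0\ge0$. The *simultaneous* dynamics is $p^{t+1}=\beta(\Omega p^t)$. In a *sequential* dynamics, one pair moves to its best response at each step, and every pair moves infinitely often. The order is *$K$-fair* if, between two consecutive moves of any pair, every other pair moves at most $K$ times. A round-robin order, which repeats a fixed permutation, is $1$-fair.

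We call a dynamics *chaotic* if it can reproduce every sequence of coin tosses. Precisely, there must be a pair $n$, an integer $k$ and disjoint compact intervals $U_0,U_1$ such that, for every binary sequence $(\omega_j)_{j\ge0}$, some trajectory has $p_n^{jk}\in U_{\omega_j}$ for all $j$. This definition does not require such trajectories to be typical.

## III. Convergence and Chaos of the Best-Response Dynamics

In this section, we establish the square-root law, prove its converse, and examine its hypotheses.

### A. Convergence

**Proposition 1.** *Consider a symmetrizable network with $\rho<1$ and arbitrary EH thresholds.*

*(a) If $K\rho^2\le\gamma$, every $K$-fair sequential trajectory converges to a NE. In particular, round-robin best responses converge if $\rho\le\sqrt\gamma$.*

*(b) If $\rho\le\sqrt\gamma$, then along every simultaneous trajectory both $p^{2t}$ and $p^{2t+1}$ converge.*

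*Proof:* See Appendix A. ∎

A contraction argument multiplies $\rho$ by the larger of the two extreme slopes in (3), which is $1/\gamma$ in magnitude. Proposition 1 replaces this factor by their geometric mean $1/\sqrt\gamma$. The proof uses an energy that remembers the interference seen by each pair at its last move. Combining slope bounds with the primitive of a nonlinearity is an idea from absolute stability theory [12].

### B. Chaos

**Proposition 2.** *Consider any connected network, symmetrizable or not, with a common target $\gamma$, arbitrary noise powers, and $\sqrt\gamma<\rho<1$. For a nonempty open set of EH thresholds, the simultaneous dynamics is chaotic. If the network is bipartite, so is the round-robin dynamics in which one group moves before the other.*

*Proof:* See Appendix B. ∎

For each connected symmetrizable network with a common target, the condition $\rho\le\sqrt\gamma$ is therefore *sufficient and necessary* for all simultaneous trajectories, under all EH thresholds, to approach a cycle of length at most two. If the network is also bipartite, the same condition is sufficient and necessary for convergence of the group-by-group round robin.

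### C. The Roles of Fairness and Symmetry

**Proposition 3.** *Let $\gamma<1$. In each case below, the EH thresholds can be chosen so that the conclusion holds.*

*(a) In any two-pair network with $\gamma_2=\gamma\le\gamma_1$ and $\sqrt\gamma<\rho<1$, the NE is unique, yet the order $1,2,1,2,\dots$ fails to converge for all but countably many $p_2^0$.*

*(b) If $\gamma^2+2\gamma/K<\rho^2<1$, some symmetric three-pair network with common target $\gamma$ and radius $\rho$ has a nonconstant periodic $K$-fair trajectory.*

*(c) If $\gamma<\rho<1$, some non-symmetrizable three-pair network with common target $\gamma$ and radius $\rho$ has a nonconstant periodic round-robin trajectory.*

*Proof:* See Appendix C. ∎

Parts (a) and (c) resemble the host-parasite and directed-cycle examples of [6]. Part (b), with $K$ large, gives best-response cycles inside the range of Proposition 1. No function of the powers decreases at every nontrivial move of such a game, so Proposition 1 cannot follow from a potential. The NE also need not be unique in this range (see Appendix C).

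For a common target $\gamma<1$, let $\rho_K$ be the largest radius below which $K$-fair play converges in all symmetrizable networks. The contraction bound and Propositions 1 and 3 give $\rho_1=\sqrt\gamma$ and

$$
\max\{\gamma^2,\gamma/K\}\le\rho_K^2\le\gamma^2+2\gamma/K.
$$

This determines $\rho_K$ within a factor $\sqrt3$ for every $K$.

## IV. Restoring Convergence

Each pair has two controls, its transmit power and its splitting ratio. In this section, we show that it matters which one is slowed down.

### A. Smoothing the Power Splitting Ratio

Fix $\theta\in(0,1]$. At each step, every pair measures $X_n^t$, which determines $x_n^t=(\Omega p^t)_n$, and sets

$$
\frac1{1-\alpha_n^{t+1}}=\frac{1-\theta}{1-\alpha_n^t}+\frac{\theta}{1-\alpha_n^\star(x_n^t)},\qquad
p_n^{t+1}=\frac{\gamma_n}{G_{nn}}\Big(X_n^t+\frac{\sigma_n^2}{1-\alpha_n^{t+1}}\Big). \tag{5}
$$

The initial ratios lie in $(0,1)$, except that a pair with $\mathcal E_n=0$ keeps $\alpha_n=0$. For $\theta=1$, this is the simultaneous dynamics. With frozen ratios, it is the algorithm of [2]. The rule uses the same measurements as [1], and choosing $\theta$ requires only bounds on $\rho$ and $\gamma$.

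**Proposition 4.** *Consider a symmetrizable network with $\rho<1$ and arbitrary EH thresholds. If $0<\theta\le\min\{1,\gamma(1-\rho)\}$, every trajectory of (5) converges to a NE.*

*Proof:* See Appendix D. ∎

### B. Limits of Damping and Smoothing

The more familiar remedy is to damp the powers:

$$
p^{t+1}=(1-\theta)p^t+\theta\beta(\Omega p^t). \tag{6}
$$

**Proposition 5.** *In each case below, there is a symmetric network with common target $\gamma$ and radius $\rho$, together with EH thresholds for which the NE is unique, that has the stated property.*

*(a) If $\gamma+\sqrt{\gamma+\gamma^2}<\rho<1$, then for every $\theta\in(0,1]$, rule (6) fails to converge from almost every initial point. Four pairs suffice.*

*(b) If $\gamma\le0.1$ and $0.8\le\rho<1$, then for every $\theta$ with $75\gamma(1-\rho)\le\theta<1$, rule (5) fails to converge from almost every initial state. Six pairs suffice.*

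*Proof:* See Appendix E. ∎

The range in (a) is nonempty iff $\gamma<1/3$, and its lower end is $(1+o(1))\sqrt\gamma$ as $\gamma\to0$. Thus power damping cannot improve the square-root law asymptotically. Part (b) shows that, in its range, the factor in Proposition 4 has the right order in both $\gamma$ and $1-\rho$.

## V. A Numerical Example

Let all gains be equal and let all targets be $-20$ dB. Then $\rho=(N-1)/100$, so the game is feasible for $N\le100$. The contraction condition $\rho<\gamma$ already fails for two pairs. By Proposition 1, round-robin play converges for $N\le11$, and simultaneous play is then asymptotically of period at most two. By Proposition 2, simultaneous play is chaotic for suitable EH thresholds whenever $12\le N\le100$. By Proposition 4, rule (5) with $\theta=(101-N)\cdot10^{-4}$ converges for every feasible $N$.

## VI. Conclusion

Below 0 dB, feasibility does not ensure that selfish SWIPT pairs reach an equilibrium. For symmetrizable gains, the worst-case threshold for round-robin play is exactly $\rho=\sqrt\gamma$. Slow adaptation of the splitting ratios recovers the whole feasible range, whereas slow adaptation of the powers does not. We have not determined the exact value of $\rho_K$ for $K\ge2$, or the round-robin threshold of an individual non-bipartite network.

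## Appendix A: Proof of Proposition 1

With $w_n=G_{nn}g_n/(\gamma_ng_n')$, we have $w_n\Omega_{nm}=w_m\Omega_{mn}$. Replacing $p_n$ by $\sqrt{w_n}\,p_n$ makes $\Omega$ symmetric and only rescales the constants $u_n,y_n,\kappa_n$. Here and in Appendix D, we therefore assume that $\Omega$ is symmetric. Let $B_n$ be a primitive of $\beta_n$, and define the analytic function

$$
\Phi(p)=\sum_nB_n\big((\Omega p)_n\big)-\tfrac12p^T\Omega p,\qquad \nabla\Phi(p)=\Omega\big(\beta(\Omega p)-p\big).
$$

To obtain a single limit point, we use the Łojasiewicz inequality in the manner of [13].

**Theorem 1** (Łojasiewicz; see [13])**.** *If $\Phi$ is real analytic near $\bar p$, there are $C$ and $\vartheta\in[\frac12,1)$ such that $|\Phi(p)-\Phi(\bar p)|^\vartheta\le C\|\nabla\Phi(p)\|$ near $\bar p$.*

**Lemma 1.** *Let $p^t\ge0$ be a bounded sequence. Fix an integer $w\ge0$, and put $\epsilon_t=\|p^t-p^{t-1}\|$ and $E_t^2=\sum_{|j-t|\le w}\epsilon_j^2$. Suppose that, for some $C$ and all large $t<t'$,*

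$$
\|\beta(\Omega p^t)-p^t\|\le CE_t,\qquad
\sum_{t<j\le t'}\epsilon_j^2\le C\big(|\Phi(p^{t'})-\Phi(p^t)|+E_t^2+E_{t'}^2\big). \tag{7}
$$

*Then $p^t$ converges to a NE.*

*Proof:* The right side of the second inequality is bounded. Hence $S_t=\sum_{j>t}\epsilon_j^2$ is finite and $E_t\to0$. The set of limit points is then compact and connected. It consists of equilibria, which are critical points of $\Phi$. By Theorem 1, $\Phi$ is locally constant on this set, so it takes a single value $\Phi^*$ there. A finite cover gives one $\vartheta$ with $|\Phi(p^t)-\Phi^*|=O(E_t^{1/\vartheta})$.

Letting $t'\to\infty$ in (7) and using $1/\vartheta\le2$, we get $S_{t-w-1}\le S_t+E_t^2=O(E_t^{1/\vartheta})$. Since $E_t^2=S_{t-w-1}-S_{t+w}$, concavity gives, whenever $E_t>0$,

$$
S_{t-w-1}^{1-\vartheta}-S_{t+w}^{1-\vartheta}\ge(1-\vartheta)S_{t-w-1}^{-\vartheta}E_t^2\ge c_0E_t
$$

for a constant $c_0>0$. The left side is summable in $t$, so $\sum_t\epsilon_t<\infty$. ∎

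We now prove part (a).

*Step 1: Boundedness.* Let $h=\Lambda(I-\Omega)^{-1}\mathbf 1$, where $\Lambda\ge\max_n\max\{p_n^0,\beta_n(0)\}$. Since $0<\beta_n(x)\le x+\beta_n(0)$ for $x\ge0$, every move preserves the box $0\le p\le h$. By (3) and compactness, all slopes on the corresponding interference intervals lie in $[-L,1]$ for some $0<L<1/\gamma$. In particular, $KL\rho^2<1$.

*Step 2: A scalar inequality.* Take $x$ and $x+\xi$ in the interference interval of pair $n$. Put

$$
d=\beta_n(x+\xi)-\beta_n(x),\qquad R=B_n(x+\xi)-B_n(x)-\beta_n(x)\xi.
$$

We claim that

$$
d^2-L\xi^2+2(L-1)R\le0. \tag{8}
$$

Replace $\xi$ by $\tau\xi$, with $0\le\tau\le1$. The left side vanishes at $\tau=0$, and its derivative in $\tau$ is

$$
2\tau\xi^2\,[\mu\nu-L+(L-1)\mu].
$$

Here $\mu$ is the secant slope of $\beta_n$ between $x$ and $x+\tau\xi$, and $\nu=\beta_n'(x+\tau\xi)$. The bracket is affine in each of $\mu,\nu\in[-L,1]$. Its values at the four corners are $0$, $0$, $-(L+1)$ and $-L(L+1)$. This proves (8).

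*Step 3: The remainders telescope.* Let $n_t$ be the pair that moves from $p^{t-1}$ to $p^t$, and let $d_t$ be its change of power. We consider only times after every pair has moved. Let $\hat x_n^t$ be the interference seen by pair $n$ at its last move up to time $t$, so that $p_n^t=\beta_n(\hat x_n^t)$. Apply (8) with $n=n_t$, $x=\hat x_n^{t-1}$ and $\xi=\xi_t:=\hat x_n^t-\hat x_n^{t-1}$, and call the remainder $R_t$. Define

$$
\Psi_t=\sum_n\big[B_n(\hat x_n^t)-p_n^t\hat x_n^t\big]+\tfrac12(p^t)^T\Omega p^t.
$$

Since $\Omega$ is symmetric with zero diagonal, the quadratic term changes at step $t$ by $d_t\hat x_{n_t}^t$. It follows that

$$
\Psi_t-\Psi_{t-1}=R_t. \tag{9}
$$

*Step 4: The interference increments.* Choose $v>0$ with $\Omega v\le\rho v$ by taking a Perron vector on each component. Let $I_t$ be the set of steps strictly between the previous move of $n_t$ and $t$. Then $\xi_t=\sum_{j\in I_t}\Omega_{n_tn_j}d_j$. By the Cauchy–Schwarz inequality and $K$-fairness,

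$$
\xi_t^2\le K\rho\,v_{n_t}\sum_{j\in I_t}\Omega_{n_tn_j}\frac{d_j^2}{v_{n_j}}.
$$

For given $j$ and $n$, at most one $t$ has $n_t=n$ and $j\in I_t$. Also $\sum_nv_n\Omega_{nm}\le\rho v_m$, and consecutive moves of a pair are at most $w=(N-1)K+1$ steps apart. Therefore

$$
\sum_{t<j\le t'}\xi_j^2\le K\rho^2\sum_{t-w<j\le t'}d_j^2. \tag{10}
$$

*Step 5: Conclusion.* Combining (8)–(10) gives

$$
(1-KL\rho^2)\sum_{t<j\le t'}d_j^2\le2|L-1|\,|\Psi_{t'}-\Psi_t|+E_t^2.
$$

With $x^t=\Omega p^t$, we have $\|x^t-\hat x^t\|=O(E_t)$. Hence $\|\beta(x^t)-p^t\|=O(E_t)$, and

$$
\Phi(p^t)-\Psi_t=\sum_n\big[B_n(x_n^t)-B_n(\hat x_n^t)-\beta_n(\hat x_n^t)(x_n^t-\hat x_n^t)\big]=O(E_t^2).
$$

Thus (7) holds, and Lemma 1 proves (a).

For (b), take two copies of every pair, with matrix $\left(\begin{smallmatrix}0&\Omega\\ \Omega&0\end{smallmatrix}\right)$. This matrix is symmetric and has spectral radius $\rho$. Starting from $(p^0,p^0)$, the round robin that lists the first copies first reaches $(p^{2k-1},p^{2k})$ after $k$ rounds, where $p^t$ is the simultaneous trajectory. Part (a) now applies. ∎

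## Appendix B: Proof of Proposition 2

For large EH thresholds, the dynamics approaches a piecewise linear map, which acts as a skew tent map along the Perron direction. The chaos and renormalization of skew tent maps are classical [14]. We need a version that lets us avoid neutral directions transverse to this line.

Let $\tau_{a,b}(x)=\min\{1+ax,1-bx\}$ and write $\tau=\tau_{a,b}$. Call $(i,j)$ a *type* of $\tau$ if there are a compact interval $J\subset(1-b,1)$ and disjoint compact intervals $J_0,J_1\subset J$ such that, for $e=0,1$:

- $\tau^{i+j}(J_e)=J$;
- among the intervals $\tau^t(J_e)$ with $0\le t<i+j$, exactly $i$ lie in $(1-b,0)$ and exactly $j$ lie in $(0,1)$.

**Lemma 2.** *If $b>1$ and $ab>1$, then $\tau_{a,b}$ has infinitely many pairwise non-proportional types.*

*Proof:* Suppose first that $a(b^2-1)>b$. The inverse branches are $l(x)=(x-1)/a$ and $r(x)=(1-x)/b$. The branch $r$ maps $(1-b,1)$ onto $(0,1)$ and contracts towards $x^*=1/(1+b)$. Our assumption says that $l(x^*)\in(1-b,0)$. Take a small interval $J\subset(0,1)$ centered at $x^*$ with $l(J)\subset(1-b,0)$. For large $m$, both

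$$
J_0=r^m l(J)\quad\text{and}\quad J_1=r^{m-1}l\,r(J)
$$

lie in $J$. They are disjoint, since their images under $\tau^m$ lie on opposite sides of $0$. Hence $(1,m)$ is a type for all large $m$.

Suppose next that $a(b^2-1)\le b$. Then $a(b-1)<1$ and $(b-1)(ab-1)\le1/(b+1)$. Put $x=(1-b)x'$.

- If $x'\in(1-ab,0)$, then $x,\tau(x)\in(0,1)$ and $\tau^2(x)=(1-b)(1+b^2x')$.
- If $x'\in(0,1)$, then $x\in(1-b,0)$, $\tau(x)\in(0,1)$ and $\tau^2(x)=(1-b)(1-abx')$.

So each type $(i,j)$ of $\tau_{b^2,ab}$ yields the type $(j,2i+j)$ of $\tau_{a,b}$, and this linear map is invertible. The substitution $(a,b)\mapsto(b^2,ab)$ preserves the hypotheses. It multiplies $ab$ by $b^2$, and the new $b$ is the old product $ab$. Under iteration, $ab$, $b$ and $a$ therefore all tend to infinity, so the first case is reached after finitely many steps. ∎

*Step 1: The limiting map.* Let $v>0$ satisfy $\Omega v=\rho v$. Put $Y_n=\Lambda G_{nn}v_n'$, with $v'$ close to $v$, and rescale the powers as $p=\Lambda z$. The dynamics becomes $T(z)=\beta(\Lambda\Omega z)/\Lambda$. By (2), $0\le\beta_n-\max\{\ell_n^+,\ell_n^-\}\le\sqrt{\kappa_n}$. Hence, uniformly in $z$,

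$$
\|T(z)-T_0(z)\|_\infty\le\|v'-v\|_\infty+O(\Lambda^{-1/2}),\qquad T_0(z)=\max\{\Omega z,\;v-\Omega z/\gamma\}. \tag{11}
$$

With $f=\rho/\gamma$, we have $T_0(sv)=\max\{\rho s,1-fs\}\,v$. The substitution $s=(1-(1-\rho)x)/(\rho+f)$ turns this scalar map into $\tau_{\rho,f}$, and $x<1$ gives $s>0$. Lemma 2 applies because $f>1$ and $\rho f=\rho^2/\gamma>1$.

*Step 2: A hyperbolic type.* Take a type $(i,j)$ and put $k=i+j$. Let $Z_0,Z_1$ be the segments of the Perron line that correspond to $J_0,J_1$. At each of their first $k$ iterations, all $N$ maxima in $T_0$ are attained strictly by the same branch. So there is $r_0>0$ such that

$$
T_0^k(z+\zeta)=T_0^k(z)+A\zeta,\qquad A=(-1/\gamma)^j\Omega^k,
$$

for all $z\in Z_0\cup Z_1$ and $\|\zeta\|_\infty\le r_0$.

The matrix $A$ has an eigenvalue of modulus one only if $\gamma^{j/k}$ is the modulus of an eigenvalue of $\Omega$. Since $\gamma<1$, this excludes finitely many ratios $j/k$. By Lemma 2, we can choose the type so that $A$ has no such eigenvalue. We also shrink $r_0$ so that the closed $r_0$-neighborhoods $V_0,V_1$ of $Z_0,Z_1$ are positive and have disjoint projections on every axis.

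*Step 3: Persistence.* For every $m$-periodic sequence $(e^t)$, the equation $\zeta^{t+1}=A\zeta^t+e^t$ has a unique $m$-periodic solution. Summing geometric series on the stable and unstable subspaces gives $\sup_t\|\zeta^t\|_\infty\le C_A\sup_t\|e^t\|_\infty$, with $C_A$ independent of $m$. Since $T_0$ is Lipschitz, (11) gives

$$
\sup_z\|T^k(z)-T_0^k(z)\|_\infty\le r_0/C_A
$$

for large $\Lambda$ and all $v'$ near $v$. This is an open set of EH thresholds.

Let $\omega$ be an $m$-periodic binary sequence. Composing the inverse branches $J\to J_{\omega_t}$ gives an $m$-periodic orbit $z^t\in Z_{\omega_t}$ of $T_0^k$. Send each $m$-periodic sequence $\zeta$ with $\sup_t\|\zeta^t\|_\infty\le r_0$ to the periodic solution driven by $e^t=(T^k-T_0^k)(z^t+\zeta^t)$. This is a continuous self-map of a cube, so it has a fixed point by Brouwer's theorem. At that fixed point, $z^t+\zeta^t\in V_{\omega_t}$ is an orbit of $T^k$. Arbitrary sequences $\omega$ follow by compactness. Projecting on any coordinate shows that the simultaneous dynamics is chaotic.

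Finally, in a bipartite network, the powers of the second group after $t$ rounds equal their values after $2t$ simultaneous steps. Repeating each symbol of $\omega$ twice therefore proves the round-robin statement. ∎

## Appendix C: Proof of Proposition 3

**Lemma 3.** *Fix a network with $\rho<1$ and a set $\mathcal S$ of pairs, and put $\mathcal E_n=0$ outside $\mathcal S$. The thresholds on $\mathcal S$ can be chosen so that, at some NE, the slopes $\beta_n'$ are arbitrarily close to $-1/\gamma_n$ on $\mathcal S$. Outside $\mathcal S$ they equal $1$.*

*Proof:* Put $s_n=\Lambda$ on $\mathcal S$ and $s_n=u_n$ elsewhere, with $\Lambda$ large. Let $p=(I-\Omega)^{-1}s$ and $x=\Omega p$. As $Y_n$ runs over $[0,\infty)$, the value $\beta_n(x_n)$ runs continuously from $x_n+u_n$ to infinity. For $n\in\mathcal S$, we can thus choose $Y_n$ with $\beta_n(x_n)=p_n$, which makes $p$ a NE.

From $\ell_n^-\le p_n$ we get $Y_n=O(\Lambda)$. Since $p_n-\ell_n^+=\Lambda-u_n$, it follows that $p_n-\ell_n^-=\kappa_n/(\Lambda-u_n)=O(1)$. Implicit differentiation gives

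$$
\beta_n'(x_n)=\frac{(p_n-\ell_n^-)-(p_n-\ell_n^+)/\gamma_n}{(p_n-\ell_n^-)+(p_n-\ell_n^+)}\longrightarrow-\frac1{\gamma_n}\qquad(\Lambda\to\infty).\quad∎
$$

Whenever we specify a network by $\Omega$, we take $G_{nn}=1$, $G_{mn}=\Omega_{nm}/\gamma$, and equal noise powers at all destinations.

*(a)* Take $\mathcal S=\{2\}$. One round maps $p_2$ to $F(p_2)=\beta_2(\rho^2p_2+\Omega_{21}u_1)$. Since $F'\le\rho^2<1$, the fixed point is unique. The derivative there can be made close to $-\rho^2/\gamma<-1$, so a convergent trajectory must land on the fixed point exactly. As $F$ is strictly convex, each point has at most two preimages. Hence only countably many initial values converge.

For the same network, the choice $\mathcal S=\{1,2\}$ with a common target and any $\rho>\gamma$ gives a return map whose slope at a NE is close to $\rho^2/\gamma^2>1$. This map is positive at $0$, so it has a second fixed point below the first. This proves the non-uniqueness mentioned in Section III.

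For (b) and (c), we use a standard fact (cf. [15]). *A smooth map $F:[0,\infty)\to(0,\infty)$ with a fixed point of slope less than $-1$ has a point of least period two.* Indeed, just below that fixed point there is $y$ with $F^2(y)<y<F(y)$. Let $y_0$ be the largest fixed point below $y$, or $0$ if there is none. Then $F>\mathrm{id}$ on $(y_0,y]$, and $F^2>\mathrm{id}$ immediately to the right of $y_0$. So $F^2-\mathrm{id}$ has a zero in $(y_0,y)$, and this zero is not fixed by $F$.

*(b)* Let the nonzero entries be $\Omega_{12}=\Omega_{21}=\gamma$ and $\Omega_{23}=\Omega_{32}=c$, where $c^2=\rho^2-\gamma^2$. Take $\mathcal S=\{1,2\}$. Repeat the block that consists of a move of pair 3 followed by $K$ repetitions of the moves $1,2$. This order is $K$-fair, and the outcome of a block depends only on $p_2$.

At the limiting slopes, a unit perturbation of $p_2$ perturbs $p_3$ by $c$. Each repetition of $1,2$ then subtracts $c^2/\gamma$ from the perturbation of $p_2$. The return map thus has slope close to $1-Kc^2/\gamma<-1$, and the fact applies.

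*(c)* Let the nonzero entries be $\Omega_{13}=\Omega_{21}=\Omega_{32}=\rho$. Take $\mathcal S=\{1,2,3\}$ and the order $1,2,3$. The return map of $p_3$ has slope close to $-(\rho/\gamma)^3<-1$, and the fact applies again. ∎

## Appendix D: Proof of Proposition 4

Put $\phi_n(x)=\beta_n(x)-x$ and $s_n^t=\gamma_n\big(\delta_n^2+\sigma_n^2/(1-\alpha_n^t)\big)/G_{nn}$. By (4), rule (5) reads

$$
s^{t+1}=s^t+\theta\big(\phi(x^t)-s^t\big),\qquad p^{t+1}=x^t+s^{t+1},\qquad x^t=\Omega p^t. \tag{12}
$$

The rescaling of Appendix A preserves this form, so we assume that $\Omega$ is symmetric.

If $\mathcal E_n>0$, then $\phi_n$ is a decreasing bijection from $\mathbb R$ onto $(u_n,\infty)$, with $0<-\phi_n'<1+1/\gamma$. If $\mathcal E_n=0$, then $\phi_n\equiv s_n^t\equiv u_n$. In both cases $s_n^t\le\max\{s_n^0,\phi_n(0)\}$, so $p^t$ is bounded. For $\mathcal E_n>0$, it follows that $s_n^t$ and $\phi_n(x_n^t)$ stay in a compact subinterval of $(u_n,\infty)$.

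Write

$$
d^t=p^t-p^{t-1},\qquad \xi^t=\Omega d^t,\qquad \Delta^t=s^t-s^{t-1},\qquad Q_t=\|\xi^t\|^2+d^t\cdot\xi^t,
$$

and $\Phi_t=\Phi(p^t)$. For $t\ge1$, (12) gives

$$
d^{t+1}=\xi^t+\Delta^{t+1},\qquad \beta(x^t)-p^t=\xi^t+\Delta^{t+1}/\theta. \tag{13}
$$

We bound $\|\Delta^{t+1}\|^2$ from both sides.

*Step 1: A lower bound.* Since $\beta_n'\le1$, we have $B_n(x_n^t)-B_n(x_n^{t-1})\ge\beta_n(x_n^t)\xi_n^t-\frac12(\xi_n^t)^2$. The increment of $\frac12p^T\Omega p$ at the same step is $p^t\cdot\xi^t-\frac12d^t\cdot\xi^t$. With (13), this gives

$$
\Phi_t-\Phi_{t-1}\ge\Delta^{t+1}\cdot\xi^t/\theta+\tfrac12Q_t.
$$

Substituting $2\Delta^{t+1}\cdot\xi^t=\|d^{t+1}\|^2-\|\xi^t\|^2-\|\Delta^{t+1}\|^2$, we obtain

$$
\|\Delta^{t+1}\|^2\ge\|d^{t+1}\|^2-\|\xi^t\|^2+\theta Q_t-2\theta(\Phi_t-\Phi_{t-1}). \tag{14}
$$

*Step 2: An upper bound.* On the range of $\phi_n$, define $\psi_n(s)=\max_x\{B_n(x)-\frac12x^2-sx\}$. Put

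$$
\chi=\frac{(1+1/\gamma)\,\theta}{2-\theta}.
$$

If $\mathcal E_n>0$, then $\psi_n'=-\phi_n^{-1}$ and $\psi_n''\ge(1+1/\gamma)^{-1}$. Writing $\Delta=\Delta_n^{t+1}$, we have $x_n^t=-\psi_n'(s_n^t+\Delta/\theta)$, and therefore

$$
\psi_n(s_n^{t+1})-\psi_n(s_n^t)+x_n^t\Delta
=\int_0^1\big[\psi_n'(s_n^t+\tau\Delta)-\psi_n'(s_n^t+\Delta/\theta)\big]\Delta\,d\tau
\le-\frac{\Delta^2}{2\chi}. \tag{15}
$$

If $\mathcal E_n=0$, the two outer expressions in (15) both vanish. Now define

$$
W_t=\sum_n\psi_n(s_n^t)+s^t\cdot x^t+\tfrac12\|x^t\|^2-\tfrac12p^t\cdot x^t.
$$

Expanding the increment gives

$$
W_{t+1}-W_t=\sum_n\big[\psi_n(s_n^{t+1})-\psi_n(s_n^t)\big]+x^t\cdot\Delta^{t+1}+(s^{t+1}+x^t-p^{t+1})\cdot\xi^{t+1}+\tfrac12Q_{t+1}.
$$

The third term vanishes by (12). Hence (15) gives

$$
\|\Delta^{t+1}\|^2\le\chi Q_{t+1}-2\chi(W_{t+1}-W_t). \tag{16}
$$

*Step 3: Conclusion.* Take $w=2$ in Lemma 1. The first inequality in (7) follows from (13). It also gives $\Phi_{t+1}-\Phi_t=O(E_t^2)$. With $z_n=\phi_n(x_n^t)$, we have

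$$
W_t-\Phi_t=\sum_{n:\,\mathcal E_n>0}\big[\psi_n(s_n^t)-\psi_n(z_n)-\psi_n'(z_n)(s_n^t-z_n)\big]=O(\|\Delta^{t+1}\|^2).
$$

Thus $W_{t+1}=\Phi_t+O(E_t^2)$. Combining (14) with (16) and summing over time, we get

$$
\sum_{t<j\le t'}(d^j)^TMd^j\le2(\theta-\chi)(\Phi_{t'}-\Phi_t)+O(E_t^2+E_{t'}^2),
$$

where

$$
M=I-\Omega^2+(\theta-\chi)(\Omega+\Omega^2)=(I+\Omega)\big(I-(1+\chi-\theta)\Omega\big).
$$

Finally,

$$
\chi-\theta=\theta\,\frac{1/\gamma-1+\theta}{2-\theta}\le\frac\theta\gamma\le1-\rho.
$$

Hence $0\le(1+\chi-\theta)\rho\le(2-\rho)\rho<1$, and $M$ is positive definite. By Lemma 1, the powers converge to a NE. By (12) and (4), the ratios converge to the corresponding optimal ratios. ∎

## Appendix E: Proof of Proposition 5

We use the following consequence of the center-stable manifold theorem.

**Theorem 2** ([16, Theorem III.7])**.** *Let a smooth map have a fixed point at which its Jacobian is invertible and has an eigenvalue of modulus greater than one. Then the points whose forward orbits stay in a sufficiently small neighborhood of the fixed point lie in an embedded $C^1$ disc of positive codimension.*

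Suppose in addition that the map is analytic on a Euclidean space. Its Jacobian determinant then vanishes only on a null set, so preimages of null sets are null. As in [17], the points that converge to the fixed point form a null set. A convergent trajectory of (5) or (6) must tend to a NE. It therefore suffices to construct a unique NE at which Theorem 2 applies.

*The networks.* Let $\Omega$ be the matrix of a symmetric path, with edge weights $(b,c,b)$ in part (a) and $(a,b,c,b,a)$ in part (b). Apply Lemma 3 with $\mathcal S$ equal to the two middle pairs. Its construction respects the reflection of the path. Hence both middle pairs have the same slope $-L$ at the NE, with $L<1/\gamma$ as close to $1/\gamma$ as we wish.

*Uniqueness.* The outer pairs have affine responses, so we can eliminate them from the equilibrium equations. Up to an additive constant, this leaves the interference matrix $\left(\begin{smallmatrix}e&c\\c&e\end{smallmatrix}\right)$ for the middle pairs, where $e=b^2$ in (a) and $e=b^2/(1-a^2)$ in (b). Two distinct equilibria would give secant slopes $\mu_1,\mu_2\in[-1/\gamma,1]$ with

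$$
(1-e\mu_1)(1-e\mu_2)-c^2\mu_1\mu_2=0.
$$

The left side is affine in each slope. It is positive at all four corners provided that

$$
e+c<1\quad\text{and}\quad c<e+\gamma. \tag{17}
$$

So (17) implies that the NE is unique.

*(a)* The hypothesis gives $\rho(\rho-2\gamma)>\gamma$. We can thus choose $c$ slightly larger than $2\gamma$ with

$$
b^2:=\rho(\rho-c)>c^2/(4\gamma).
$$

The spectral radius is the positive root of $\lambda^2-c\lambda-b^2$, which is $\rho$. Since $\rho<1$, we have $b^2+c<1$. Also $b^2>c^2/(4\gamma)\ge c-\gamma$, so (17) holds.

Split perturbations into their even and odd parts under the reflection. The Jacobian of $p\mapsto\beta(\Omega p)$ at the NE then has as its eigenvalues the roots of

$$
\lambda^2\pm Lc\lambda+Lb^2=0.
$$

All four roots are non-real. For $L$ close to $1/\gamma$, two of them have real part $Lc/2>1$. The eigenvalues $1-\theta+\theta\lambda$ of (6) are therefore nonzero, and two of them have modulus greater than one, for every $\theta\in(0,1]$.

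*(b)* Put

$$
\epsilon=\frac{(1-\rho^2)(3\rho-1)}{2\rho-1},\qquad a^2=1-\epsilon,\qquad b^2=\frac\epsilon3,\qquad c=\frac13.
$$

For $0.8\le\rho<1$, we have $0<\epsilon\le4.2(1-\rho)<1$. Moreover, $\rho^2-a^2=\epsilon\rho/(3\rho-1)>0$ and $\rho-c=b^2\rho/(\rho^2-a^2)$. These identities give a positive even eigenvector with eigenvalue $\rho$, so the spectral radius is $\rho$. Since $e=c=1/3$, (17) holds.

The state of (12) consists of $p$ and the two middle entries of $s$. The Jacobian determinant of this map is $(1-\theta)^2\det\Omega=-(1-\theta)^2a^4c^2\ne0$. An odd perturbation that grows like $z^t$, with $z>1$, exists whenever

$$
z=\Big(c-\frac{b^2z}{z^2-a^2}\Big)\Big(\frac{(L+1)\theta z}{z-1+\theta}-1\Big). \tag{18}
$$

By the hypotheses, $(1/\gamma-6)\theta\ge30(1-\rho)>7\epsilon$. We can therefore take $L$ so close to $1/\gamma$ that $(L+1)\theta\ge7(\epsilon+\theta)$ for all $\theta$ in the stated range.

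At $z=1+\epsilon$, the first factor in (18) equals $2/(9+3\epsilon)\ge1/6$, and the second is at least $7z-1$. The right side thus exceeds $z$ at this point. It stays bounded as $z\to\infty$, so (18) has a root $z>1+\epsilon$. Theorem 2 applies, which completes the proof. ∎

## References

[1] H. Chen, Y. Ma, Z. Lin, Y. Li, and B. Vucetic, "Distributed power control in interference channels with QoS constraints and RF energy harvesting: A game-theoretic approach," arXiv:1602.06365, 2016.

[2] G. J. Foschini and Z. Miljanic, "A simple distributed autonomous power control algorithm and its convergence," *IEEE Trans. Veh. Technol.*, vol. 42, 1993.

[3] R. D. Yates, "A framework for uplink power control in cellular radio systems," *IEEE J. Sel. Areas Commun.*, vol. 13, 1995.

[4] P. Dubey, O. Haimanko, and A. Zapechelnyuk, "Strategic complements and substitutes, and potential games," *Games Econ. Behav.*, vol. 54, 2006.

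[5] Y. Bramoullé, R. Kranton, and M. D'Amours, "Strategic interaction and networks," *Amer. Econ. Rev.*, vol. 104, 2014.

[6] P. Bayer, G. Kozics, and N. G. Szőke, "Best-response dynamics in directed network games," arXiv:2101.03863, 2021.

[7] E. Goles and J. Olivos, "Periodic behaviour of generalized threshold functions," *Discrete Math.*, vol. 30, 1980.

[8] C. M. Marcus and R. M. Westervelt, "Dynamics of iterated-map neural networks," *Phys. Rev. A*, vol. 40, 1989.

[9] F. Parise and A. Ozdaglar, "A variational inequality framework for network games: Existence, uniqueness, convergence and sensitivity analysis," arXiv:1712.08277, 2017.

[10] K. Rokade, A. Jain, F. Parise, V. Krishnamurthy, and E. Tardos, "Asymmetric network games: α-potential function and learning," arXiv:2508.06619, 2025.

[11] "Continuous best-response dynamics in concave games," arXiv:2612.39751, 2026.

[12] G. Zames and P. L. Falb, "Stability conditions for systems with monotone and slope-restricted nonlinearities," *SIAM J. Control*, vol. 6, 1968.

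[13] P.-A. Absil, R. Mahony, and B. Andrews, "Convergence of the iterates of descent methods for analytic cost functions," *SIAM J. Optim.*, vol. 16, 2005.

[14] S. Ito, S. Tanaka, and H. Nakada, "On unimodal linear transformations and chaos II," *Tokyo J. Math.*, vol. 2, 1979.

[15] W. A. Coppel, "The solution of equations by iteration," *Proc. Cambridge Philos. Soc.*, vol. 51, 1955.

[16] M. Shub, *Global Stability of Dynamical Systems*. Springer, 1987.

[17] J. D. Lee, M. Simchowitz, M. I. Jordan, and B. Recht, "Gradient descent only converges to minimizers," in *Proc. COLT*, 2016.
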